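# Overflow Feedback Suffices: A Characterization of Differentially Private Traffic Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic shaping with differential privacy (DP) limits what packet sizes and timing reveal. We characterize the bandwidth that this requires, for every workload that is closed under deleting bytes. Every lossless online DP shaper can be replaced by a deterministic schedule that learns only from the windows in which it allots too little, combined with a noisy test for such overflows. The replacement keeps $(\varepsilon,\delta)$ and the latency bound. It uses at most $1+O(\gamma)$ times the bandwidth, and it shrinks the protected distance between streams by a factor $O(\gamma^{-5/2}(\varepsilon+\log\frac1\delta))$. Optimal private shaping thus reduces to a deterministic game. Using this reduction, we show that DP shapers and clustering defenses can be converted into each other, and that a $b$-bit traffic profile can be learned at runtime at a price proportional to $\sqrt b$. Knowing an $n$-window stream in advance saves at most a factor $O(\log n)$ in bandwidth, and this is nearly tight. For traffic of bounded mean rate, the optimal overhead grows as the cube root of the duration, where noise composition gives the square root.

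## 1 Introduction

Encryption protects the contents of packets but leaves their sizes and timing in view. This is enough to identify videos [21] and web pages [24]. Traffic shaping narrows this side channel by delaying payload and adding dummy bytes.

Principled shaping strategies fall into three groups. Constant-rate shaping leaks nothing, but pays for the peak rate at all times. Clustering defenses [15, 19, 22, 24] profile an application in advance and pad each stream to one of a few fixed envelopes. DP shapers add noise. The DP method of Zhang et al. [26] needs the whole stream beforehand, while NetShaper, by Sabzi et al. [20], works online and without a profile. NetShaper measures its queue with noise in every interval, so at a fixed privacy level its noise grows as the square root of the stream's duration. Sabzi et al. report that strong privacy parameters come with large overheads.

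These results do not tell us which costs belong to a particular mechanism and which belong to the problem. We therefore ask two questions. First, given a workload, what is the least bandwidth that any online DP shaper can use, and which shaper attains it? Second, what does a shaper lose by having neither a profile nor a view of the future?

Both answers come from one object, which we call a *plan*. A plan allots bytes to each window before seeing it, and it learns the true demand only when the allotment is exceeded. Roughly, an overflow of an allotment $p$ costs $(\Delta/p)^2$ units of privacy, where $\Delta$ is the protected distance. Known techniques turn a plan with a small total cost into a DP shaper. Our main result is the converse: every online DP shaper, whatever its memory or noise distribution, contains such a plan.

**Contributions.** (i) We prove that online DP shapers and plans are equivalent, up to a factor $1+O(\gamma)$ in bandwidth and, for fixed $\gamma$, one logarithmic factor in $\Delta$ (§3). To our knowledge, this is the first characterization of DP shaping that covers all mechanisms and general workloads. (ii) We show how to learn a profile at runtime, with a nearly matching limit (§4.1, §5.2). (iii) We show that every DP shaper, even an offline one, yields a clustering defense (§4.2). (iv) We place the value of lookahead between $\Omega(\log n/\log\log n)$ and $O(\log n)$ (§4.3). (v) We derive a cube-root law for volume-capped traffic (§5.1). Complete proofs are in §5 and the appendices.

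## 2 Background, Motivation, and Overview

### 2.1 Streams, Workloads, and Shapers

Time consists of $n\ge2$ windows of length $W$. A *stream* is a vector $a\in\mathbb R_{\ge0}^n$, where $a_t$ is the number of bytes arriving in window $t$. Its volume is $|a|=\sum_t a_t$. A stream $b$ is a *thinning* of $a$ if $b\le a$ in every window.

A *workload* is a nonempty set $X$ of streams that is closed under thinning. Peak limits, volume caps and token buckets define workloads. So does any corpus of traces together with its partially cached or aborted transfers. All sets and maps are assumed measurable.

A *shaper* for $X$ is a randomized map $M$ from $X$ to streams of finite expected volume. It transmits $M_t(a)$ bytes in window $t$. It is *lossless* if $M(a)\ge a$ almost surely for all $a\in X$. It is *online* if the law of its first $t$ outputs depends only on $a_1,\dots,a_t$. An *offline* shaper has no such restriction. We measure bandwidth by
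$$B_M(a)=\sup_{b\le a}\mathbb E|M(b)|.$$
This equals $\mathbb E|M(a)|$ whenever lighter traffic is no more expensive. The *bandwidth on $X$* is $\sup_{a\in X}B_M(a)=\sup_{a\in X}\mathbb E|M(a)|$.

### 2.2 Key Ideas

**Charging only for overflows.** A window that stays within its allotment can be served by a public schedule. Noisy threshold tests pay for privacy only when they fire.

**Extracting a plan from a shaper.** We simulate the shaper on a sparse stream made of past overflows, and allot slightly more than it would send on average if the next window were idle. Each overflow then marks a window where the shaper must react to its input. Privacy limits how many such windows there can be.

**Reasoning without noise.** Once the equivalence is proved, upper bounds are strategies in a deterministic game, and lower bounds are adversaries in the same game.

### 2.3 Threat Model

The adversary sees the entire output and knows the mechanism. The input stream is fixed and does not react to the shaper. Two streams are *neighbors at distance $\Delta$* if $\|a-a'\|_\infty\le\Delta$. Our lower bounds assume privacy only between neighbors in $X$. Our constructions are private between all neighbors, and lossless on $X$.

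This is NetShaper's setting at the granularity of its latency bound. There, neighbors differ by at most $\Delta$ in $L_1$ norm over every sliding window of length $W$, and bytes expire at age $W$. For streams whose bytes arrive at the first tick of each window, that neighbor relation is exactly ours, and each byte must leave in its own window. Conversely, our shapers can buffer each window and transmit at its last tick. The two models therefore agree when the workload constrains only window totals and the link rate is not a bottleneck.

### 2.4 A Primer on Differential Privacy

We fix $\varepsilon,\delta>0$ throughout. A shaper is *$\Delta$-private* if, for all neighbors $a,a'$ at distance $\Delta$ and all events $S$,
$$\Pr[M(a)\in S]\le e^\varepsilon\Pr[M(a')\in S]+\delta .$$
Post-processing preserves this guarantee. We also use Mironov's conversion [16]. Suppose $\alpha>1$ and the output laws $P,Q$ of every pair of neighbors satisfy $\mathbb E_Q(dP/dQ)^\alpha\le e^{(\alpha-1)\tau}$. Then the mechanism is $(\tau+\frac{\ln(1/\delta')}{\alpha-1},\delta')$-DP for every $\delta'\in(0,1)$.

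We fix an accuracy parameter $\gamma\in(0,\frac14]$ and assume that $\delta$ is polynomially small:
$$\delta\le\big(\gamma\min\{1,\varepsilon\}/\sqrt n\big)^3. \tag{1}$$
We write
$$\Lambda=\varepsilon+\ln(1/\delta),\qquad \varphi=\Delta\Lambda/\varepsilon .$$
By (1), $\Lambda>4$, $\ln(n/\gamma)\le\Lambda$ and $\delta\le1/(4n)$. The letter $c$ denotes positive absolute constants.

## 3 Differentially Private Traffic Shaping

### 3.1 Plans for Traffic Streams

We build the equivalence in three steps.

**Step 1: Defining plans.**

**Definition 1.** A *plan* $\pi$ is a sequence of functions $\pi_t:\mathbb R_{\ge0}^{t-1}\to\mathbb R_{\ge0}$. On a stream $a$, it gives window $t$ the *allotment* $p_t=\pi_t(r_1,\dots,r_{t-1})$. The window *overflows* if $a_t>p_t$. The *report* $r_t$ is $a_t$ after an overflow and $0$ otherwise. Put
$$\mathrm{vol}_\pi(a)=\sum_t\max\{p_t,a_t\},\qquad B_\pi(a)=\sup_{b\le a}\mathrm{vol}_\pi(b).$$
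The plan is *$s$-admissible* on $X$ if, on every $a\in X$, each overflowing window has $p_t\ge s$, and
$$\sum_{t\text{ overflows}}(s/p_t)^2\le\Lambda .$$

A larger $s$ is a stronger requirement. We will often use the following observation. If each $r_t$ is either $0$ or larger than $\pi_t(r_1,\dots,r_{t-1})$, then running $\pi$ on the stream $r$ reproduces the reports $r$.

**Step 2: Extracting a plan.**

**Proposition 1.** *Let $M$ be an online, lossless, $\Delta$-private shaper for $X$. There is a $(\gamma^{3/2}\varphi/40)$-admissible plan on $X$ with $B_\pi(a)\le B_M(a)/(1-\gamma)$ for every $a\in X$.*

*Proof sketch.* Feed $M$ only the past reports, and replace a $\gamma$ fraction of them by random smaller values. Allot $1/(1-\gamma)$ times the expected response of $M$ to an idle window. The simulated stream is a thinning of the real one, which bounds the volume. At an overflow, raising the input from $0$ to $p_t$ raises the expected output, clipped at $p_t$, by at least $\gamma p_t$. A weighted fingerprinting argument bounds the sum of $p_t^{-2}$ over such windows. The complete proof is in §A. ∎

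**Step 3: Adding noise.** Given a plan $\pi$ and a scale $s$, the *overflow shaper* keeps a counter $S$, initially $0$. In window $t$ it does the following.

1. Compute $p_t=\pi_t(r_1,\dots,r_{t-1})$.
2. If $p_t<s$ or $S+(s/p_t)^2>\Lambda$, set $r_t=0$ and go to line 5.
3. Draw Laplace noise $Z_t$ of scale $\gamma/(2\Lambda)$ and clip it to $[-\gamma,\gamma]$. Let $y_t=a_t-(\gamma-Z_t)p_t$.
4. If $y_t>p_t$, set $r_t=y_t$ and add $(s/p_t)^2$ to $S$. Otherwise set $r_t=0$.
5. Transmit $\max\{p_t,r_t\}+2\gamma p_t$ bytes.

**Proposition 2.** *Let $\pi$ be $s$-admissible on $X$ for $s=32\Lambda\varphi/\gamma$. The overflow shaper is online and $\Delta$-private on all streams. On every $a\in X$, it is lossless and always transmits at most $(1+2\gamma)B_\pi(a)$ bytes.*

*Proof sketch.* The noisy reports never exceed the input, so they form a stream in $X$. The privacy loss of each test can be charged to the event that it fires, as in the conditional release of Cohen and Lyu [5]. The counter caps the total charge. The complete proof is in §B. ∎

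### 3.2 Privacy and Bandwidth Analysis

Let $\mathrm{OPT}_X(\Delta)$ be the infimum of the bandwidth on $X$ over all online, lossless, $\Delta$-private shapers. Let $\mathrm{PLAN}_X(s)$ be the infimum of $\sup_{a\in X}\mathrm{vol}_\pi(a)$ over all $s$-admissible plans.

**Theorem 1.** *For every workload $X$,*
$$(1-\gamma)\,\mathrm{PLAN}_X\!\big(\gamma^{3/2}\varphi/40\big)\ \le\ \mathrm{OPT}_X(\Delta)\ \le\ (1+2\gamma)\,\mathrm{PLAN}_X\!\big(32\Lambda\varphi/\gamma\big).$$
*Moreover, let $M$ be any online, lossless, $\Delta$-private shaper for $X$. Some overflow shaper $M'$ is lossless on $X$, is $\frac{\gamma^{5/2}\Delta}{1280\Lambda}$-private, and always satisfies $|M'(a)|\le(1+4\gamma)B_M(a)$ for every $a\in X$.*

*Proof.* The two inequalities are Propositions 1 and 2. For the second claim, apply Proposition 2, at the smaller distance, to the plan from Proposition 1. Then use $(1+2\gamma)/(1-\gamma)\le1+4\gamma$. ∎

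**Interpretation of the guarantees.** $\mathrm{OPT}$ ranges over all randomized mechanisms with arbitrary memory. $\mathrm{PLAN}$ describes a game of perfect information, in which one player names an allotment and the other decides whether and how far to exceed it. Up to the stated factors, a shaper gains nothing by measuring windows that fit their allotments, and it needs no randomness beyond the overflow test.

**Limitations.** Total bandwidth is determined to within a factor $1+O(\gamma)$, so the theorem does not resolve overheads below a $\gamma$ fraction of the traffic. We do not know whether the factor $\Lambda$ is necessary. The constants are not tuned for deployment, and the plans that we extract need not be efficiently computable.

## 4 Profiles, Clusters, and Lookahead

### 4.1 Learning a Profile at Runtime

A profile tells the operator which of $N$ possible workloads to expect. The next theorem bounds the cost of not knowing this.

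**Theorem 2.** *Suppose each of the workloads $X_1,\dots,X_N$ has an online, lossless, $\Delta$-private shaper of bandwidth at most $B$. Then their union has an online, lossless, $\Delta'$-private shaper of bandwidth $(1+O(\gamma))B$, where*
$$\Delta'=c\gamma^4\min\Big\{\frac\Delta\Lambda,\ \frac{\varepsilon B/n}{\Lambda^{3/2}\sqrt{\Lambda+\ln N}}\Big\}.$$

*Proof sketch.* Extract one plan per workload and allot a low weighted quantile of their proposals. Plans lose weight for volume and for overflows. One potential bounds both quantities for the merged plan. The complete proof is in §C. ∎

### 4.2 DP Shapers Are Clustering Defenses

A set of *envelopes* is a finite set of streams. It *covers* $X$ if each $a\in X$ is a thinning of some envelope. A clustering defense transmits such an envelope, so with $N$ envelopes it reveals at most $\log_2N$ bits.

Always transmitting one fixed envelope is private at every distance. Theorem 2 therefore converts any cover by $N$ envelopes of volume at most $B$ into an online DP shaper, with only the second term in the minimum. The converse holds even for offline shapers.

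**Theorem 3.** *Suppose $X\subseteq[0,H]^n$ has a lossless, $\Delta$-private, possibly offline shaper of bandwidth at most $B$. Then $X$ is covered by $N$ envelopes of volume at most $(1+7\gamma)B$, where*
$$\ln N=O\big(\gamma^{-5}\Lambda\,(\varepsilon H/\Delta)^2\big).$$
*If $H\le\varphi/4$, one envelope suffices.*

*Proof sketch.* A fixed-point argument finds a sparse random thinning of $a$ on which the shaper's mean output nearly covers all of $a$. A few samples of this thinning determine an envelope. The complete proof is in §D. ∎

Let $N$ be the least number of envelopes needed at a given bandwidth. The distance that DP can protect at about that bandwidth lies between $\varepsilon(B/n)/\sqrt{1+\ln N}$ and $\varepsilon H/\sqrt{\ln N}$, up to powers of $\Lambda/\gamma$. The two bounds differ essentially by the ratio of the peak rate $H$ to the mean transmitted rate $B/n$.

### 4.3 The Value of Lookahead

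In this subsection and in §5 we take $\gamma=\frac14$.

**Theorem 4.**

*(a) If a workload has an offline, lossless, $\Delta$-private shaper of bandwidth $B$, then it has an online, lossless, $(c\Delta/\Lambda^{5/2})$-private shaper of bandwidth $O(B\log n)$.*

*(b) Let $\varepsilon=1$ and $\delta=n^{-3}$, and fix a constant $d\ge0$. For all large $n$, some workload has an offline, lossless, $\Delta$-private shaper of bandwidth $O(B)$, while every online, lossless, $(\Delta/\ln^dn)$-private shaper has bandwidth $\Omega(B\log n/\log\log n)$.*

*Proof sketch.* For (a), apply Theorem 3 at each dyadic burst height and merge the resulting envelopes online. For (b), let large late bursts encode the positions of small early bursts. A plan that runs backward in time decodes them cheaply, while a forward plan pays at every height. The complete proof is in §E. ∎

## 5 Evaluation

Our evaluation is analytical. We solve the game for two workloads.

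### 5.1 Case Study: Volume-Capped Traffic

Let $X=\{a:|a|\le\lambda n\}$ and $\sigma=\Delta\sqrt\Lambda/\varepsilon$. Gaussian noise calibrated by composition over $n$ windows adds padding of order $\sigma\sqrt n$ to each window. The optimal exponent of $n$ is smaller.

**Proposition 3.** *If $\lambda\ge\Lambda\varphi$, then*
$$\Omega\big(\lambda+(\lambda n\sigma^2)^{1/3}\big)\ \le\ \mathrm{OPT}_X(\Delta)/n\ \le\ O\big(\lambda+\Lambda^{2/3}(\lambda n\sigma^2)^{1/3}\big).$$

*Proof.* For the upper bound, let $s=128\Lambda\varphi$ and always allot $p=\max\{s,(\lambda ns^2/\Lambda)^{1/3}\}$. At most $\lambda n/p$ windows overflow, so this plan is $s$-admissible. Its volume is at most $n(\lambda+p)$. Apply Theorem 1, noting that $\varphi^2=\Lambda\sigma^2$.

For the lower bound, let $s=\varphi/320$, and take an $s$-admissible plan of volume at most $\beta n$ on $X$. Clearly $\beta\ge\lambda$. Put $K=\lfloor\lambda n/(3\beta)\rfloor\le n/3$. The adversary sends $3\beta$ bytes in each of the first $K$ windows with $p_t\le2\beta$, and nothing else. The resulting stream is in $X$, so at least $n/2$ of its windows have $p_t\le2\beta$. Hence all $K$ overflows occur, and $K(s/2\beta)^2\le\Lambda$.

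If $K\ge1$, then $K\ge\lambda n/(6\beta)$, which gives $\beta^3\ge\lambda ns^2/(24\Lambda)$. If $K=0$, then $27\beta^3>(\lambda n)^3\ge\lambda n\sigma^2$. Theorem 1 completes the proof. ∎

### 5.2 Case Study: Too Many Profiles

Split time into $K$ consecutive pairs of equal blocks, where $2K$ divides $n$. An envelope has height $2\lambda$ on one block of each pair and is zero on the other. Let $X$ consist of the thinnings of these $N=2^K$ envelopes. With the right profile, bandwidth $\lambda n$ suffices.

**Proposition 4.** *If $(\varepsilon\lambda/\Delta)^2\le c\Lambda K$, then $\mathrm{OPT}_X(\Delta)\ge\frac43\lambda n$.*

*Proof.* Take an $s$-admissible plan with $s=\varphi/320$. In each pair, the adversary sends $2\lambda$ bytes in the first window whose allotment is below $2\lambda$, if there is one. This happens in at most $4\Lambda\lambda^2/s^2\le K/10$ pairs. In the other pairs every allotment is at least $2\lambda$, so the volume is at least $1.8\lambda n$. Apply Theorem 1. ∎

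The dependence on $\sqrt{\ln N}$ in Theorem 2 is therefore optimal up to powers of $\Lambda/\gamma$.

## 6 Related Work

**Private traffic shaping.** NetShaper [20] supplies our neighbor relation and latency model, and it analyzes one mechanism. Xiong et al. [25] optimize memoryless shapers under event-level DP. Liu et al. [14] characterize mutual-information leakage within the class of stationary memoryless defenses. Our bounds concern DP and allow arbitrary memory.

**Clustering defenses.** Cai et al. [4] bound the bandwidth needed to limit an attacker's accuracy, and Sabzi et al. argue that DP is a strictly stronger guarantee. Khajavi and Wang [12] switch online from a global rate to a cluster-specific one. Theorems 2 and 3 relate the costs of clustering and DP in both directions.

**Sparse vector methods.** Paying only for threshold crossings is the sparse vector technique [6]. Combining it with a learner that makes few mistakes is standard [8, 9]. Proposition 2 is a weighted form of conditional release [5], with shifted and bounded Laplace noise as used for hard constraints in [18]. We claim no novelty for these tools. The new direction is Proposition 1, which is similar in spirit to the result that private learning implies online learning [1].

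**Lower bounds and learning.** Lemma 2 adapts fingerprinting [3, 7], with the group-privacy step of Steinke and Ullman [23]. Lemma 3 adapts weighted majority [13] to asymmetric errors, as in [10]. The sampling step in Theorem 3 follows sample compression [17]. Gaps between online and offline privacy [2] and cube-root error rates [11] are known for other problems.

## 7 Conclusion

Online DP traffic shaping is equivalent, up to a small factor in bandwidth and a logarithmic factor in the protected distance, to deterministic scheduling with a budget for overflows. This reduction gives nearly tight prices for profiles and lookahead, and it connects DP shaping to clustering. Removing the logarithmic factor, limiting the link rate, and handling applications that react to the shaper remain open.

## A Proof of Proposition 1

In the next two lemmas, $M$ is a lossless, $\Delta$-private shaper for $X$, and it may be offline. Put $k=\lceil\Lambda/(4\varepsilon)\rceil$ and $g=k\Delta$. Then $\varphi/4\le g\le2\varphi$.

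**Lemma 1.** *Let $b,b'$ be thinnings of one stream in $X$, with $\|b-b'\|_\infty\le g$. For every event $S$,*
$$\Pr[M(b)\in S]\le e^{5\Lambda/4}\Pr[M(b')\in S]+\gamma/\sqrt n .$$

*Proof.* The segment from $b$ to $b'$ lies in $X$ and splits into $k$ steps between neighbors. Chaining these steps gives the factor $e^{k\varepsilon}$ and the additive term $\delta_k=\delta\sum_{i=0}^{k-1}e^{i\varepsilon}$. We have $k\varepsilon\le\varepsilon+\Lambda/4\le5\Lambda/4$.

If $k=1$, then $\delta_k=\delta$. If $k\ge2$, then $\varepsilon<\Lambda/4<\frac13\ln\frac1\delta$. In that case $e^{k\varepsilon}\le\delta^{-2/3}$, so $\delta_k\le\delta e^{k\varepsilon}/\varepsilon\le\delta^{1/3}/\varepsilon$. In both cases (1) gives $\delta_k\le\gamma/\sqrt n$. ∎

A *probe of height* $h>0$ is the random value $(j+\xi)h/m$. Here $m=\lceil h/g\rceil$, the index $j$ is uniform on $\{0,\dots,m-1\}$, and $\xi$ is an independent fair bit. For a stream $U$, let $U^{-t}$ denote $U$ with coordinate $t$ set to zero.

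**Lemma 2.** *Let $U$ be a random thinning of a fixed stream in $X$, with independent coordinates. Suppose $U_t$ is a probe of height $h_t$ with probability $x_t$, and otherwise has an arbitrary fixed law. Assume that every $t$ with $x_t>0$ satisfies*
$$\mathbb E\min\{M_t(U^{-t})/h_t,\,1\}\le1-\gamma. \tag{2}$$
*Then $h_t>g$ for these $t$, and $\sum_tx_t(\varphi/h_t)^2\le1600\Lambda/\gamma^2$.*

*Proof.* We consider only windows with $x_t>0$. Suppose $h_t\le g$. If coordinate $t$ equals $h_t$, then $M_t<h_t$ has probability zero. By Lemma 1, $\Pr[M_t(U^{-t})<h_t]\le\gamma/\sqrt n<\gamma$, which contradicts (2). Thus $h_t>g$, and $m_t=\lceil h_t/g\rceil\le2h_t/g\le8h_t/\varphi$.

Let $I_t$ indicate that $U_t$ is a probe, and let $\xi_t$ be its bit. Define
$$Y_t=\min\{M_t(U)/h_t,1\},\qquad Z=\sum_t\frac{I_t(2\xi_t-1)Y_t}{m_t},\qquad V=\sum_t\frac{I_t}{m_t^2}.$$

We first bound $\mathbb EZ$ from below. Let $F_t(i)$ be the mean of $Y_t$ when coordinate $t$ is set to $ih_t/m_t$. Losslessness gives $F_t(m_t)=1$, and (2) gives $F_t(0)\le1-\gamma$. By independence,
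$$\mathbb E[I_t(2\xi_t-1)Y_t]=\frac{x_t}{2m_t}\sum_{j=0}^{m_t-1}\big(F_t(j+1)-F_t(j)\big)\ge\frac{\gamma x_t}{2m_t}.$$
Hence $\mathbb EZ\ge\frac\gamma2\,\mathbb EV$.

For the upper bound, condition on all the randomness in $U$ except the bits $\xi_t$. This fixes $V$, and we may assume $V>0$. Let $u^0$ be the stream obtained when all bits are zero. Let $Z^0$ be the statistic $Z$ computed from an independent run $M(u^0)$ in place of $M(U)$. This run is independent of the bits, so Hoeffding's inequality gives $\Pr[Z^0>z]\le e^{-z^2/(2V)}$ for $z\ge0$.

For every value of the bits, $\|U-u^0\|_\infty\le g$. Applying Lemma 1 and averaging over the bits gives
$$\Pr[Z>z]\le e^{5\Lambda/4-z^2/(2V)}+\gamma/\sqrt n .$$
Also $Z\le\sqrt{nV}$, by Cauchy–Schwarz. Integrate this tail, using the trivial bound for $z\le\sqrt{5\Lambda V/2}$. Since $\Lambda>4$, the conditional mean of $Z$ is at most
$$\big(\sqrt{5\Lambda/2}+1.26+\gamma\big)\sqrt V\le\tfrac52\sqrt{\Lambda V}.$$

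By Jensen's inequality, $\frac\gamma2\mathbb EV\le\frac52\sqrt{\Lambda\,\mathbb EV}$, so $\mathbb EV\le25\Lambda/\gamma^2$. Finally, $(\varphi/h_t)^2\le64/m_t^2$. ∎

*Proof of Proposition 1.* We define the plan recursively. Given the reports $r_i$ and allotments $p_i$ for $i<t$, choose independent values $U_i$ as follows.

- If $r_i=0$, then $U_i=0$.
- If $r_i>0$, then $U_i=r_i$ with probability $1-\gamma$. Otherwise $U_i$ is a probe of height $h_i=\min\{r_i,\max\{p_i,g\}\}$.

Set
$$p_t=\frac{\mathbb E\,M_t(U_1,\dots,U_{t-1},0,\dots,0)}{1-\gamma}.$$
If $(r_1,\dots,r_{t-1},0,\dots,0)\notin X$, set $p_t=0$ instead. This case never arises on $X$.

Run the plan on $b\in X$, and let $U$ be the resulting random stream of length $n$. Then $U\le r\le b$. Because $M$ is online,
$$\mathbb E\,M_t(U^{-t})=(1-\gamma)p_t\quad\text{for every }t. \tag{3}$$

*Volume.* If window $t$ does not overflow, then $U_t=0$, and (3) gives $\mathbb EM_t(U)=(1-\gamma)p_t$. If it overflows, then $\mathbb EM_t(U)\ge\mathbb EU_t\ge(1-\gamma)b_t$. Summing gives $(1-\gamma)\mathrm{vol}_\pi(b)\le\mathbb E|M(U)|$, which is at most $B_M(a)$ whenever $b\le a$.

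*Admissibility.* At an overflow, $h_t>0$ and $h_t\ge p_t$, so (3) implies (2). Apply Lemma 2 with $x_t=\gamma$ at overflows and $x_t=0$ elsewhere. It gives $h_t>g$, which forces $h_t=p_t>\varphi/4$. It also gives $\sum_{t\text{ overflows}}(\varphi/p_t)^2\le1600\Lambda/\gamma^3$, as required. ∎

**Shapers that drop bytes.** Suppose $M$ guarantees only $\Pr[M_t(a)<a_t]\le\gamma/2$ for all $a\in X$ and all $t$. Raise every allotment above to at least $g$. Then $h_t=p_t\ge g$ holds at overflows by construction, and $F_t(m_t)\ge1-\gamma/2$. The same proof gives a $(\gamma^{3/2}\varphi/80)$-admissible plan with $B_\pi(a)\le B_M(a)/(1-\gamma)^2+2n\varphi$.

## B Proof of Proposition 2

**Losslessness and bandwidth.** Let $a\in X$. In a tested window, $a_t-2\gamma p_t\le y_t\le a_t$. Hence $r\le a$, and the output in that window is at least $y_t+2\gamma p_t\ge a_t$.

Now suppose line 2 skips a window with $a_t>p_t$. Then $\pi$ violates admissibility on $(r_1,\dots,r_{t-1},a_t,0,\dots,0)$, which is a thinning of $a$. So every skipped window has $a_t\le p_t$, and the shaper is lossless. Its total output is at most $(1+2\gamma)\mathrm{vol}_\pi(r)\le(1+2\gamma)B_\pi(a)$.

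**Privacy of one window.** The output is a function of the reports, so it suffices to analyze them. We first omit the clipping. Let $a,a'$ be any neighbors, and put $\alpha=4\Lambda/\varepsilon\ge4$.

Fix the past reports, and let $P,Q$ be the laws of $r_t$ under $a$ and $a'$. They coincide if the window is skipped. Otherwise, the Laplace noise ensures that $R=dP/dQ$ lies in $[e^{-\eta},e^\eta]$, where
$$\eta=\frac{2\Lambda\Delta}{\gamma p_t}=\frac{\varepsilon}{16\Lambda}\cdot\frac s{p_t},\qquad\text{so }\alpha\eta\le\tfrac14 .$$

Let $u=Q(r_t>0)$ and $\theta=e^\eta-1$. The event $r_t>0$ contributes at most $\theta^2u$ to $\mathbb E_Q(R-1)^2$. The difference $|P(0)-Q(0)|$ is at most $\theta u$ and at most $\theta(1-u)$, so the atom at zero also contributes at most $\theta^2u$. Therefore $\mathbb E_Q(R-1)^2\le2\theta^2u\le3\eta^2u$.

Taylor's theorem and $\alpha\eta\le\frac14$ give $R^\alpha\le1+\alpha(R-1)+\alpha(\alpha-1)(R-1)^2$. Hence
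$$\mathbb E_QR^\alpha\le1+3\alpha(\alpha-1)\eta^2u .$$
Put $\kappa_t=8\alpha(\alpha-1)\eta^2\le\frac12$. Since $R^\alpha\ge\frac34$ and $1-e^{-\kappa_t}\ge\frac34\kappa_t$,
$$\mathbb E_Q\big[R^\alpha e^{-\kappa_t\mathbb 1\{r_t>0\}}\big]\le1+3\alpha(\alpha-1)\eta^2u-\tfrac9{16}\kappa_tu\le1. \tag{4}$$

**Composition.** On every execution, the counter ensures that
$$\sum_{t:\,r_t>0}\kappa_t\le8\alpha(\alpha-1)\Big(\frac\varepsilon{16\Lambda}\Big)^2\Lambda=\frac{(\alpha-1)\varepsilon}8 .$$
Applying (4) to each window in turn shows that the laws of the full report sequences satisfy $\mathbb E_Q(dP/dQ)^\alpha\le e^{(\alpha-1)\varepsilon/8}$. Since $\ln(2/\delta)/(\alpha-1)\le\varepsilon/2$, the unclipped mechanism is $(\varepsilon,\delta/2)$-DP.

Clipping changes the execution with probability at most $ne^{-2\Lambda}$. This adds at most $(1+e^\varepsilon)ne^{-2\Lambda}\le2n\delta^2\le\delta/2$ to the additive term. ∎

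## C Proof of Theorem 2

In the next lemma, $s=\infty$ denotes plans that never overflow on their workloads.

**Lemma 3.** *For $i=1,\dots,N$, let $\pi^i$ be $s$-admissible on $X_i$, with volume at most $B>0$ on $X_i$. Let $f>0$ and $K=1+\ln N+\Lambda(f/s)^2$. There is a plan whose allotments are all at least $f$ and which satisfies, on every $a\in\bigcup_iX_i$,*
$$\mathrm{vol}(a)\le nf+(1+5\gamma)B,\qquad\sum_{t\text{ overflows}}(f/p_t)^2\le3K/\gamma^2 .$$

*Proof.* Put $\theta=K/(\gamma B)$ and give each plan weight $1$. Run every $\pi^i$ on the stream $r$ of the merged plan's reports, and let $p^i_t$ be its allotments. Let $q_t$ be the least value such that the plans with $p_t^i\le q_t$ hold at least a $\gamma$ fraction of the current weight. The plans with $p^i_t\ge q_t$ then hold at least a $1-\gamma$ fraction. Define
$$\bar q_t=\min\{q_t,\gamma/\theta\},\qquad p_t=\max\{f,\bar q_t\},\qquad \kappa_t=(f/p_t)^2\le1 .$$
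After window $t$, multiply the weight of plan $i$ by $e^{-\theta\max\{p^i_t,r_t\}}$. If the window overflows and $p^i_t\le p_t$, also multiply it by $e^{-\kappa_t}$. Let $d_t\ge0$ be the resulting decrease in the logarithm of the total weight.

Suppose $a\in X_i$, so that $r\in X_i$. Whenever plan $i$ pays $\kappa_t$, it overflows too, and $\kappa_t\le(f/p_t^i)^2$. Its final weight is therefore at least $e^{-\theta B-\Lambda(f/s)^2}$. Hence
$$\sum_td_t\le\theta B+K=(1+\gamma)\theta B=(1+\gamma)K/\gamma. \tag{5}$$

*Volume.* Without an overflow, $\theta\bar q_t\le\gamma$ gives
$$d_t\ge(1-\gamma)(1-e^{-\theta\bar q_t})\ge(1-\gamma)^2\theta(p_t-f).$$
With an overflow, $d_t\ge\theta a_t$. By (5), the volume is at most $nf+(1+\gamma)B/(1-\gamma)^2\le nf+(1+5\gamma)B$.

*Overflows.* Suppose window $t$ overflows. If $q_t\le\gamma/\theta$, then at least a $\gamma$ fraction of the weight pays $\kappa_t$, so $d_t\ge\gamma(1-e^{-\kappa_t})\ge\gamma\kappa_t/2$. Otherwise $a_t>\gamma/\theta$, so $d_t\ge\gamma\ge\gamma\kappa_t$. By (5), the sum of $\kappa_t$ over overflows is at most $2(1+\gamma)K/\gamma^2\le3K/\gamma^2$. ∎

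*Proof of Theorem 2.* Proposition 1 gives plans with $s=\gamma^{3/2}\varphi/40$ and volume at most $B/(1-\gamma)$. Merge them by Lemma 3 with $f=\gamma B/n$. The merged plan has volume $(1+O(\gamma))B$, and it is $s'$-admissible for
$$s'=\tfrac\gamma3\min\Big\{s,\ f\sqrt{\Lambda/(\Lambda+\ln N)}\Big\}.$$
Proposition 2 applies at distance $\gamma\varepsilon s'/(32\Lambda^2)$, which is at least the claimed $\Delta'$. ∎

## D Proof of Theorem 3

We prove $\ln N=O(\gamma^{-5}\Lambda^3(H/\varphi)^2)$, which is the stated bound. Losslessness gives $|a|\le B$ on $X$. If $H\ge\varphi\sqrt n$, round every coordinate up to a multiple of $\gamma B/n$. This gives at most $(n/\gamma+2)^n$ envelopes, which is within the bound. So assume $H<\varphi\sqrt n$.

Fix $a\in X$. Obtain $b$ by rounding each coordinate above $\varphi/4$ down to a multiple of $\gamma\varphi/4$. Then $(1-\gamma)a\le b\le a$. Windows with $b_t=0$ are kept idle and ignored below.

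**A sparse thinning.** Given numbers $z_t\in[0,1]$, let $U$ have independent coordinates. The value $U_t$ is $0$ with probability $1-z_t$, is $b_t$ with probability $(1-\gamma)z_t$, and is a probe of height $b_t$ with probability $\gamma z_t$. The function
$$\psi_t(z)=\mathbb E\min\{M_t(U^{-t})/b_t,1\}$$
is a polynomial in $z$. Consider the map that sends each $z_t$ to $z_t+1-\gamma-\psi_t(z)$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point. At that point, $z_t>0$ implies $\psi_t\le1-\gamma$, and $z_t<1$ implies $\psi_t\ge1-\gamma$.

The first implication lets us apply Lemma 2 with $x_t=\gamma z_t$. Thus $z_t>0$ only when $b_t>\varphi/4$, and
$$\sum_tz_t\le K:=1600\Lambda(H/\varphi)^2/\gamma^3 .$$
The second implication and losslessness give, for every $t$,
$$\mathbb E\min\{M_t(U)/b_t,1\}\ge(1-z_t)\psi_t+(1-\gamma)z_t\ge1-\gamma .$$

**An envelope.** Draw $\ell=\lceil\gamma^{-2}\ln(2n)\rceil$ independent copies $U^1,\dots,U^\ell$ of $U$. By Hoeffding's inequality, for each $t$ the average over $i$ of $\mathbb E[\min\{M_t(U^i)/b_t,1\}\mid U^i]$ is below $1-2\gamma$ with probability at most $1/(4n^2)$. By Markov's inequality, the copies have more than $2\ell K$ nonzero entries in total with probability at most $\frac12$. Fix values $u^1,\dots,u^\ell$ that avoid all these events. Then
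$$e=\frac{1}{(1-\gamma)(1-2\gamma)\ell}\sum_{i=1}^\ell\mathbb E\,M(u^i)$$
satisfies $e\ge a$ and $|e|\le(1+7\gamma)B$.

**Counting.** The envelope $e$ depends only on the $\ell\times n$ array $(u^i_t)$. Each nonzero entry has the form $jh/\lceil h/g\rceil$, where $h\le H$ is a multiple of $\gamma\varphi/4$ and $j\le\lceil h/g\rceil$ is an integer. There are $D=O(n/\gamma)$ such values, so there are at most $(1+\ell nD)^{2\ell K}$ arrays. Since $\ln(n/\gamma)\le\Lambda$, the bound follows. If $H\le\varphi/4$, the array is zero for every $a$, so one envelope suffices. ∎

## E Proof of Theorem 4

### E.1 Upper Bound

We have $X\subseteq[0,B]^n$. Let $J=\lceil\log_2n\rceil$ and $h_j=2^jB/n$, so that $h_J\ge B$. For $0\le j<J$, Theorem 3 covers $X_j=X\cap[0,h_j]^n$ by envelopes of volume at most $3B$.

If $h_j\le\varphi/4$, let $\pi^j$ allot the single envelope. Otherwise, let $\pi^j$ merge the envelopes by Lemma 3, with $s=\infty$ and $f=h_j/2$. On every stream in $X_j$, the following two properties hold.

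1. The plan $\pi^j$ allots $h_j$ or more in $O(B/h_j)$ windows. For a merged plan, this follows from $p_t\ge f$ and $\sum_t(p_t-f)=O(B)$.
2. It has $O(\Lambda^3(h_j/\varphi)^2)$ overflows at allotments below $h_j$, and none if $h_j\le\varphi/4$.

The combined plan allots $p_t=h_j$, where $j$ is the least index for which $\pi^j$ allots less than $h_j$. If there is no such index, it takes $j=J$, and no overflow is possible. After an overflow, it feeds $h_j$ to $\pi^j$. All other inputs to the plans $\pi^0,\dots,\pi^{J-1}$ are zero. Thus each $\pi^j$ runs on a stream in $X_j$, and each overflow at $p_t=h_j$ is counted by property 2.

Since $h_j=h_0+\sum_{i<j}h_i$, property 1 bounds the volume by $nh_0+O(JB)+|a|=O(B\log n)$. By property 2, every overflow has $p_t>\varphi/4$, and
$$\sum_{t\text{ overflows}}(\varphi/p_t)^2=O(J\Lambda^3)=O(\Lambda^4).$$
The plan is therefore $(c\varphi/\Lambda^{3/2})$-admissible, and Proposition 2 gives (a). ∎

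### E.2 Lower Bound

Let $s=128\Lambda\varphi$. By Proposition 1, an online, lossless, $(\Delta/\ln^dn)$-private shaper gives an $(s/T)$-admissible plan, where $T=40960\Lambda\ln^dn$. Put
$$\ell=\lceil\log_2n\rceil,\quad v=\ell+2,\quad q=\ell v^2,\quad Q=\lceil100\Lambda T^2\ell^3q^2\rceil,\quad J=\Big\lfloor\frac{\ln n}{4\ln Q}\Big\rfloor,\quad B=sQ^{4J}.$$
Since $Q$ is polylogarithmic in $n$, we have $J=\Theta(\log n/\log\log n)$. For $1\le j\le J$, put
$$h_j=sQ^j,\qquad m_j=B/h_j,\qquad k_j=\lceil\Lambda T^2Q^{2j}\rceil,\qquad D_j=Q^{2j-1}.$$

**The workload.** Time consists of phases $1,\dots,J$. Phase $j$ has $qm_j$ windows, indexed by $[m_j]\times[q]$. The phases use at most $n$ windows, and any remaining windows are always idle.

A *key* for phase $j$ is a tuple $(A_1,\dots,A_{j-1})$, where $A_i$ is a set of at most $k_i$ windows of phase $i$. There are at most $(n+1)^{k_1+\dots+k_{j-1}}\le2^{D_j}$ keys. Assign to each key the graph $G$ of an independent, uniformly random function $[m_j]\to[q]$. With positive probability, both of the following hold.

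- (i) The graphs of any two keys share at most $2m_j/q$ windows. By a Chernoff bound, this fails with probability at most $4^{D_j}e^{-m_j/(3q)}<\frac12$.
- (ii) No $D_j$ windows all lie in the graphs of $v$ distinct keys. This fails with probability at most $(2^vm_jq^{1-v})^{D_j}<\frac12$.

Fix such graphs for every phase. Let $X$ consist of all thinnings of the streams $\sum_jh_j\mathbb 1_{A_j}$, where $A_j\subseteq G(A_1,\dots,A_{j-1})$ and $|A_j|\le k_j$. Every stream in $X$ has volume at most $\sum_jk_jh_j\le B/2$.

**Forward plans.** Consider an $(s/T)$-admissible plan. In phase $j$, the adversary sends $h_j$ bytes in each window of $G(A_1,\dots,A_{j-1})$ whose allotment is below $h_j$, stopping after $k_j$ such windows. These windows form $A_j$.

Each such overflow adds more than $T^{-2}Q^{-2j}$ to the sum in Definition 1, so the adversary never reaches $k_j$ windows. Hence at least $m_j-k_j$ windows of the phase have allotment at least $h_j$. The volume is at least $JB/2$, so the online shaper has bandwidth at least $3JB/8$.

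**A backward plan.** Now process the windows in reverse order. In phase $j$, allot $h_j$ to *covered* windows and $h_j/(qJ)$ to all others. The latter allotments total at most $B$ over all phases.

Call a key a *candidate* if its graph contains all the overflows seen so far in the current phase. Fix a defining stream of $X$ that dominates the input. Its key, the true key, is always a candidate. The plan proceeds as follows.

1. While there are at least $v$ candidates, cover nothing. By (ii), this lasts for at most $D_j$ overflows.
2. Once there are fewer than $v$ candidates, cover every window that lies in two of their graphs. By (i), this costs at most $v^2m_jh_j/q\le B/J$. A further overflow in this phase identifies the true key.
3. Once the key is identified, cover its graph and the sets $A_{j-1},\dots,A_1$ that it names. This costs at most $3B/2$, and no more overflows occur.

If a phase ends before step 3, the plan restarts from step 1 in the next phase that it processes. Step 3 occurs at most once, so the total volume, including the overflowing bytes, is at most $4B$.

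Every overflow in phase $j$ has allotment $h_j/(qJ)\ge s$, and there are at most $D_j+1$ of them. The sum in Definition 1 is therefore at most
$$\sum_j2Q^{2j-1}(qJ)^2Q^{-2j}=2q^2J^3/Q\le\Lambda .$$
So the backward plan is $s$-admissible. Proposition 2, applied to the time-reversed workload, gives an offline, lossless, $\Delta$-private shaper of bandwidth at most $6B$. This proves (b). ∎
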